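\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The exact accuracy of private synthetic data]{The exact accuracy of private synthetic data near a Gaussian model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately private synthetic data can reproduce all Lipschitz statistics of a high-dimensional population that is close in divergence to the standard Gaussian measure. Suppose the population on $\R^p$ has relative entropy at most $D$, and we observe $n$ records. Fix $D$ and an integer $k\ge0$, and let $p\to\infty$ with $\e\le1$ and $p^k\ll\e n\ll p^{k+1}$. Then the minimax $1$-Wasserstein error of an $\e$-differentially private generator converges to $\sqrt{2D/(k+1)}$. We also find the exact limit under a bound $K$ on the R\'enyi condition number. The main tool is a higher-order form of Gaussian concentration: after subtracting a function of boundedly many polynomials of degree at most $k$, a bounded $1$-Lipschitz function concentrates, up to an arbitrarily small error, like a normal variable of variance $1/(k+1)$. The optimal generator is not efficient. For $K\ge2$ and $k\ge1$ we attain error $O(\log K/\sqrt{k+\log K})$ in polynomial time, and show that this order is optimal for efficient statistical query algorithms.
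\end{abstract}

\maketitle

\section{Introduction}

A synthetic dataset is more useful than a table of answers only if it supports analyses that were not listed in advance. One way to ask for this is to require accuracy for every Lipschitz statistic, that is, in the Wasserstein distance. For arbitrary data in the cube $[0,1]^p$ with the $\ell^\infty$ metric, the optimal private error decays like $(\e n)^{-1/p}$ \cite{BSVwalks,HVZ}. In the worst case, exponentially many records are needed.

Boedihardjo, Strohmer and Vershynin \cite{BSV} proposed a way around worst-case obstacles. They view the records as a sample from a population whose R\'enyi divergence from a public model is bounded. Their method preserves a prescribed finite family of linear statistics, and they ask how much such statistics say about other tasks.

We answer this question for all Lipschitz statistics when the public model is Gaussian, the divergence bound is fixed, and the dimension is large. Let $r$ be the worst-case error of releasing the public model itself. We show that the optimal error for $p^k\ll\e n\ll p^{k+1}$ is asymptotically
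$$
\frac{r}{\sqrt{k+1}}.
$$
Thus the error is a staircase, which drops only when $\e n$ passes an integer power of the dimension. The first step, $k=0$, corresponds to the Gaussian transport inequality. The later steps come from a new concentration theorem.

The optimum is attained by fitting a bounded number of adaptively chosen linear statistics, but our search for them is expensive. We show that in the statistical query model this cost cannot be avoided, and we find the order of the best error that efficient algorithms achieve in that model. Earlier work is discussed in Section~\ref{s:related}.

\section{Problem setup and main results}

\subsection{The problem}

The true data $X=(x_1,\dots,x_n)$ are drawn independently from an unknown probability measure $\nu$ on $\R^p$. A \emph{generator} is a randomized map from $X$ to a probability measure $\hat\nu$. Any number of synthetic records may then be drawn from $\hat\nu$.

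\begin{definition}[Differential privacy \cite{DR}]
A randomized map $\mathcal M$ is $(\e,\delta)$-differentially private if
$\mathbb P\{\mathcal M(X)\in S\}\le e^{\e}\,\mathbb P\{\mathcal M(X')\in S\}+\delta$
for all measurable $S$ and all $X,X'$ that differ in one record. If $\delta=0$, we call it $\e$-differentially private.
\end{definition}

Throughout, $\e\in(0,1]$. Privacy is required for all inputs. Our assumptions on $\nu$ concern accuracy only.

\subsection{Defining accuracy}

We measure the error by
$$
W_1(\hat\nu,\nu)=\sup\Big\{\int\varphi\,d\nu-\int\varphi\,d\hat\nu:\ \varphi \text{ is $1$-Lipschitz}\Big\},
$$
where $\R^p$ carries the Euclidean norm $|\cdot|$. This distance controls simultaneously the risk of every model whose loss is Lipschitz in the record. Examples are median clustering with any number of centers and absolute-error regression with Lipschitz predictors. We do not normalize by the dimension. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, so errors of constant size matter.

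\subsection{A statistical framework}

The public model $\mu$ is the standard Gaussian measure on $\R^p$; see Corollary~\ref{cor:latent} for other models. Write $f=d\nu/d\mu$. The class of populations $\PP=\PP_p$ is defined by either one of the conditions
$$
\kappa(\nu\|\mu)=\int f^2\,d\mu\le K
\qquad\text{or}\qquad
\KL(\nu\|\mu)=\int f\log f\,d\mu\le D,
$$
where $K>1$ and $D>0$ do not depend on $p$. The quantity $\kappa$ is the R\'enyi condition number of \cite{BSV}. In the R\'enyi case we put $D=\log K$, so that $\KL(\nu\|\mu)\le D$ in both cases by Jensen's inequality. No smoothness of $f$ is assumed.

The \emph{radius} $r$ of the class is the largest mean of a measure in $\PP_1$. Let $Z$ denote a standard normal variable. Lemma~\ref{lem:dual} shows that
\begin{equation}\label{eq:radius}
r=\sqrt{2D}\quad\text{(entropy class)},\qquad
r=s+K\,\E(Z-s)_+\quad\text{(R\'enyi class)},
\end{equation}
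where $s$ solves $\E(Z-s)_+^2=K(\E(Z-s)_+)^2$. It also shows that $r=\max_{\nu\in\PP_p}W_1(\mu,\nu)$ for every $p$. In the R\'enyi case, $r$ lies between the upper $1/K$-quantile of $Z$ and $\sqrt{2\log K}$. Hence $r\sim\sqrt{2\log K}$ as $K\to\infty$.

\subsection{Our approach}

A polynomial of degree $k$ has $O(p^k)$ coefficients. A Lipschitz function of boundedly many such polynomials can be approximately described with the same order of parameters. These will be our test functions.

\begin{definition}
The class $\FF_k(M)$ consists of all functions $h(Q_1,\dots,Q_M)$ on $\R^p$, where $h:\R^M\to[-1,1]$ is $1$-Lipschitz and the $Q_j$ are polynomials of degree at most $k$ with $\|Q_j\|_{L^2(\mu)}\le M$.
\end{definition}

The next theorem bounds the part of a Lipschitz function that these tests cannot see. The essential point is that $M$ does not depend on the dimension.

\begin{theorem}[Higher-order concentration]\label{thm:conc}
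Fix integers $k\ge0$ and $M_0\ge1$, numbers $R\ge1$ and $\tau>0$, and a convex function $\Theta:\R\to\R$. There exists $M$ with the following property. For every $p$, every $1$-Lipschitz $\varphi:\R^p\to[-R,R]$ and every $v\in\FF_k(M_0)$, there is $\psi\in\FF_k(M)$ such that
$$
\int\Theta\big(\sqrt{k+1}\,(\varphi-R\psi)\big)\,d\mu\le\E\Theta(Z)+\tau
\quad\text{and}\quad
\Big|\int(\varphi-R\psi)\,v\,d\mu\Big|\le\tau .
$$
\end{theorem}

The first inequality will bound the mean of the remainder $\varphi-R\psi$ under the population by about $r/\sqrt{k+1}$. The second will show that its mean under our current model is nearly zero. It then suffices to fit the mean of $\psi$. The function $\psi$ may be more complex than the current model, so we enlarge the test class in each round.

\subsection{Algorithm}

Algorithm~\ref{alg} is private multiplicative weights \cite{HR,HLM}, started from the public model. We will take $\NN_t$ to be a net of $\FF_k(M_t)$, for a rapidly increasing sequence of constants $M_t$.

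\begin{algorithm}[ht]
\caption{Private generator with growing test classes}\label{alg}
\raggedright
\textbf{Input:} the data $X$; parameters $\e,\alpha,T,\Lambda$; finite families $\NN_1,\dots,\NN_T$ of functions from $\R^p$ to $[-1,1]$.

Put $g_1=1$. For $t=1,\dots,T$, write $\nu_t=g_t\mu$ and do the following.
\begin{enumerate}
\item \textbf{Select:} draw $\psi_t=\psi\in\NN_t$ with probability proportional to
$$
\exp\Big[\frac{\e n}{4T}\Big(\frac1n\sum_{i=1}^n\psi(x_i)-\int\psi\,d\nu_t\Big)\Big].
$$
\item \textbf{Reweight:} put $g_{t+1}=g_te^{\alpha\psi_t}\big/\int e^{\alpha\psi_t}\,d\nu_t$.
\item \textbf{Cap:} put $\theta_t=\int(g_t-\Lambda)_+\,d\mu$ and $\nu_t'=(\min(g_t,\Lambda)+\theta_t)\,\mu$.
\end{enumerate}
\textbf{Output:} $\hat\nu=\frac1T\sum_{t=1}^T\nu_t'$.
\end{algorithm}

\subsection{Privacy and accuracy guarantees}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg} is $\e$-differentially private whenever its parameters and test families are chosen independently of the data.
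\end{theorem}

\begin{theorem}[Accuracy]\label{thm:acc}
Fix the class $\PP$, an integer $k\ge0$ and $\tau>0$. There is a constant $C$, independent of $p,n,\e$, such that the following holds. If $\e n\ge Cp^k$, then Algorithm~\ref{alg}, with suitable data-independent parameters and test families, satisfies
$$
\sup_{\nu\in\PP}\E W_1(\hat\nu,\nu)\le\frac r{\sqrt{k+1}}+\tau .
$$
\end{theorem}

The constant $C$ comes from a compactness argument and is not explicit. The families $\NN_t$ may have $\exp(O(p^k))$ elements.

\begin{theorem}[Optimality]\label{thm:low}
Fix $\PP$, $k\ge0$ and $\tau>0$. There are $c>0$ and $p_0$ such that, if $p\ge p_0$ and $\e n\le cp^{k+1}$, every $\e$-differentially private generator satisfies
$$
\sup_{\nu\in\PP}\E W_1(\hat\nu,\nu)\ge\frac r{\sqrt{k+1}}-\tau .
$$
If $n\le cp^{k+1}$, the same bound holds without any privacy constraint.
\end{theorem}

Together these theorems give our main result.

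\begin{corollary}[Exact accuracy]
Fix $\PP$ and $k\ge0$. If $p\to\infty$, $\e n/p^k\to\infty$ and $\e n/p^{k+1}\to0$, then
$$
\inf_{\hat\nu}\ \sup_{\nu\in\PP}\E W_1(\hat\nu,\nu)\longrightarrow\frac r{\sqrt{k+1}},
$$
where the infimum is over $\e$-differentially private generators. Moreover, fix $\rho\in(0,r)$ such that $r^2/\rho^2$ is not an integer. For large $p$, the number of records needed for expected error $\rho$ is within constant factors of $p^{\lfloor r^2/\rho^2\rfloor}/\e$.
\end{corollary}

The upper bound extends to Lipschitz generative models.

\begin{corollary}[Other public models]\label{cor:latent}
Let $\Gamma$ be a known $L$-Lipschitz map from $\R^p$ to a complete separable metric space. Define $\PP$ using the image measure $\Gamma_\#\mu$ in place of $\mu$, and keep $r$ as in \eqref{eq:radius}. If $\e n\ge Cp^k$, with $C$ as in Theorem~\ref{thm:acc}, some $\e$-differentially private generator has expected error at most $L(r/\sqrt{k+1}+\tau)$ on $\PP$.
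\end{corollary}

For example, this covers the uniform measure on $[0,1]^p$, with $L=(2\pi)^{-1/2}$.

One could ask for less than Wasserstein accuracy, namely that each fixed Lipschitz statistic be nearly unbiased. Without privacy this is trivial, since a true record has no bias. With privacy, for fixed $\e$, the weaker requirement gains at most a factor of $\sqrt2$.

\begin{theorem}[Bias of a single record]\label{thm:single}
Fix $\PP$ and $k\ge0$. Let $p\to\infty$ with $n=o(p^{k+1})$ and $\delta=o(1/n)$. If $Y\in\R^p$ is an $(\e,\delta)$-differentially private function of $X$, then
$$
\sup_{\nu\in\PP}W_1\big(\mathrm{law}(Y),\nu\big)\ge\frac r{\sqrt{2(k+1)}}-o(1).
$$
Here the law of $Y$ includes the randomness of $X\sim\nu^{\otimes n}$.
\end{theorem}

Finally we consider running time, counting real arithmetic and draws from standard distributions at unit cost. A \emph{statistical query} with tolerance $t$ submits a function $\psi:\R^p\to[-1,1]$ and receives an arbitrary number within $t$ of $\int\psi\,d\nu$ \cite{Kearns}.

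\begin{theorem}[Efficient algorithms]\label{thm:eff}
There are absolute constants $C,c>0$ with the following property. Fix $K\ge2$ and an integer $k\ge1$. Let $\PP$ be the R\'enyi class, and put
$$
\rho=\frac{\log K}{\sqrt{k+\log K}}.
$$
\begin{enumerate}
\item[(a)] If $\e n\ge C_{k,K}\,p^k$, there is an $\e$-differentially private generator, running in time polynomial in $n$, with the following guarantee. For every $\nu\in\PP$, with probability at least $0.9$, we have $W_1(\hat\nu,\nu)\le C\rho$ and $\hat\nu$ can be sampled in expected polynomial time. For large $p$, the same accuracy is achievable with polynomially many statistical queries of tolerance $p^{-k}$.
\item[(b)] For large $p$, no algorithm that accesses $\nu$ through at most $\exp(p^{1/3})$ adaptive statistical queries of tolerance $p^{-k}$ can guarantee $W_1(\hat\nu,\nu)\le c\rho$ with probability $0.9$ for all $\nu\in\PP$.
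\end{enumerate}
\end{theorem}

For $k\ge\log K$, efficient statistical query algorithms therefore lose a factor of order $\sqrt{\log K}$ against Theorem~\ref{thm:acc}.

\subsection{Related work}\label{s:related}

The framework of \cite{BSV} was combined with private density estimation in \cite{BL}, again for finite families of statistics. The worst-case Wasserstein rates of \cite{BSVwalks,HVZ} have been improved for data of low intrinsic dimension \cite{HSVZ,ZAYA} and for smoother test functions \cite{DHZ}. Our populations are full-dimensional, and we allow all Lipschitz tests.

The closest statistical work is that of Bizeul and Klartag \cite{BK} on regression. They show that Lipschitz functions of a Gaussian vector can be learned with squared error of order $\log p/\log n$, and they estimate the metric entropy of the Lipschitz class up to a constant in the exponent. Polynomial approximation of this kind already suggests the order $k^{-1/2}$ for fixed $K$. Our contribution is the exact error and the exact exponent, including their dependence on the divergence bound. Lemma~\ref{lem:hard} shows that matching moments cannot give this dependence. A staircase at integer powers of the dimension is also known for kernel regression \cite{GMMM}.

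For $k=0$, our inequalities reduce to Gaussian concentration and to the $W_1$ form of Talagrand's inequality \cite{Tal}. Higher-order concentration results such as \cite{AW} assume control of higher derivatives, which Theorem~\ref{thm:conc} does not. Its proof decomposes Gaussian polynomials into asymptotically normal ones. Such decompositions are due to De and Servedio \cite{DS}, following Kane \cite{Kane}; see also Herry, Malicet and Poly \cite{HMP} and Jones \cite{Jones}. Lemma~\ref{lem:prim} is a version of this known result. We include a short ultraproduct proof, in the spirit of \cite{ESS}, and deduce normality from gradients as in \cite{NO}. The new step is to carry the Lipschitz constraint to the limit, where each coordinate is weighted by its degree.

Algorithm~\ref{alg} uses the exponential mechanism \cite{MT}. Multiplicative weights were analyzed under a bounded density ratio in \cite{HRS}. Testing a model against much more complex functions is the idea behind strong regularity lemmas \cite{AFKS}. The information bound in Section~\ref{s:low} follows \cite{XR}, and private sampling of one record was studied in \cite{RSSS}. Theorem~\ref{thm:eff} uses a semigroup estimate from \cite{OV}, and the hidden subspace and duality methods of \cite{DKS,DKPZ}.

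\section{Proofs}

We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $\Pi_d$ for the orthogonal projection onto polynomials of degree at most $d$. For a $1$-Lipschitz $\varphi$ and a polynomial $Q$ of degree at most $d$, the Hermite expansion and hypercontractivity give
\begin{equation}\label{eq:standard}
\|\varphi-\Pi_d\varphi\|_2^2\le\frac1{d+1},\qquad \|Q\|_4\le3^{d/2}\|Q\|_2 .
\end{equation}
We also use the entropy inequality, which holds for any two probability measures:
\begin{equation}\label{eq:DV}
\int y\,d\nu\le\KL(\nu\|\mu)+\log\int e^y\,d\mu .
\end{equation}

\subsection{Privacy}

Condition on $\psi_1,\dots,\psi_{t-1}$, which determine $\nu_t$. Replacing one record changes each empirical mean by at most $2/n$. Hence each selection weight, and also the sum of the weights, changes by a factor of at most $e^{\e/(2T)}$. Each selection probability changes by a factor of at most $e^{\e/T}$. Multiplying over the $T$ rounds proves Theorem~\ref{thm:priv}, since $\hat\nu$ is a function of $\psi_1,\dots,\psi_T$.

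\subsection{The radius}

We start with a classical comparison.

\begin{lemma}\label{lem:convex}
If $\varphi$ is $1$-Lipschitz, $\int\varphi\,d\mu=0$ and $\Theta$ is convex, then $\int\Theta(\varphi)\,d\mu\le\E\Theta(Z)$.
\end{lemma}

\begin{proof}
Let $B$ be a Brownian motion in $\R^p$. The Clark--Ocone formula gives $\varphi(B_1)=\int_0^1\ip{H_t}{dB_t}$ with $|H_t|\le1$. Add $\int_0^1(1-|H_t|^2)^{1/2}dB'_t$, where $B'$ is an independent scalar Brownian motion. The sum is standard normal by L\'evy's characterization. The added term has mean zero given $B$, so Jensen's inequality applies.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $r$ be given by \eqref{eq:radius}. There is a convex function $\Theta$ with $\E\Theta(Z)=r$ such that
$$
\int y\,d\nu\le\int\Theta(y)\,d\mu\qquad\text{for all }\nu\in\PP_p\text{ and }y\in L^1(\nu).
$$
Some measure in $\PP_1$, with density $h_*$, has mean $r$. Consequently $\max_{\nu\in\PP_p}W_1(\mu,\nu)=r$.
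\end{lemma}

\begin{proof}
For the entropy class take
$$
h_*(z)=e^{rz-r^2/2},\qquad\Theta(z)=r+\frac{h_*(z)-1}r .
$$
The inequality follows by integrating $af\le f\log f-f+e^a$ with $a=ry-r^2/2$.

For the R\'enyi class, the ratio $\E(Z-s)_+^2/(\E(Z-s)_+)^2$ is continuous in $s$, with limits $1$ and $\infty$ at $-\infty$ and $+\infty$. So the required $s$ exists. Put $a=\E(Z-s)_+$ and
$$
h_*(z)=\frac{(z-s)_+}a,\qquad\Theta(z)=s+\frac{aK}2+\frac{(z-s)_+^2}{2a}.
$$
Now integrate $yf\le sf+af^2/2+(y-s)_+^2/(2a)$.

In both cases $h_*$ satisfies the constraint of $\PP_1$ with equality, and $\E Zh_*(Z)=\E\Theta(Z)=r$. Lemma~\ref{lem:convex} gives $W_1(\mu,\nu)\le r$. Equality holds for the density $h_*$ applied to the first coordinate.
\end{proof}

\subsection{Higher-order concentration}

We recall some facts about Wiener chaos \cite[Chapter 2]{NP}. An element of the $m$-th chaos has the form $I_m(A)$ for a symmetric tensor $A$ of order $m$, and $\int I_m(A)I_m(B)\,d\mu=m!\ip AB$. A nonsymmetric argument of $I_m$ is understood to be symmetrized. With $c_s=s!\binom as\binom bs$, we have
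\begin{align}
I_a(A)I_b(B)&=\sum_{s=0}^{\min(a,b)}c_s\,I_{a+b-2s}(A\otimes_sB),\label{eq:prod}\\
\ip{\nabla I_a(A)}{\nabla I_b(B)}&=\sum_{s=1}^{\min(a,b)}s\,c_s\,I_{a+b-2s}(A\otimes_sB),\label{eq:grad}
\end{align}
where $\otimes_s$ contracts $s$ pairs of indices.

Fix any sequence of dimensions $p_i$. In this subsection, $\lim$ denotes the limit along a fixed nonprincipal ultrafilter. For an $L^2$-bounded sequence $F=(F_i)$ of functions on $\R^{p_i}$, put $\|F\|_*=\lim\|F_i\|_2$. The bounded sequences in the $m$-th chaos, modulo those of seminorm zero, form a Hilbert space $\mathcal H_m$, the ultraproduct of the chaoses.

For $m\ge1$, consider the sequences $(I_m(A_i\otimes B_i))$, where $A_i$ and $B_i$ are bounded sequences of symmetric tensors of fixed positive orders with sum $m$. Call these \emph{decomposable}. An element of $\mathcal H_m$ is \emph{primitive of degree $m$} if it is orthogonal to all decomposable elements.

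\begin{lemma}\label{lem:prim}
\begin{enumerate}
\item[(i)] If $P,P'$ are primitive of degrees $a\le b$, then
$$
\lim\Big\|\ip{\nabla P_i}{\nabla P_i'}-a\int P_iP_i'\,d\mu\Big\|_2=0 .
$$
\item[(ii)] Every bounded sequence of polynomials of degree at most $m$ lies in the $\|\cdot\|_*$-closed span of the products of primitives whose degrees sum to at most $m$. The empty product $1$ is included.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $P_i=I_a(A_i)$ and $P'_i=I_b(B_i)$. For $1\le s<b$, view $B_i$ as a matrix with $s$ row indices and $b-s$ column indices. Its operator norm equals $\ip{B_i}{U_i\otimes V_i}$ for some tensors $U_i,V_i$ of norm at most one. These may be taken symmetric, because $B_i$ is symmetric. Since $P'$ is primitive, the operator norm has limit zero. Therefore $\lim|A_i\otimes_sB_i|=0$ whenever $1\le s\le a$ and $s<b$. The only term of \eqref{eq:grad} that can survive has $s=a=b$, and it equals $a\int P_iP_i'\,d\mu$. If $a<b$, this integral is zero.

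(ii) We use induction on $m$, the case $m=0$ being clear. It suffices to treat an element of $\mathcal H_m$. Such an element is a primitive plus a limit of linear combinations of decomposable elements. By \eqref{eq:prod}, a decomposable element is a product of two bounded sequences of degrees $s$ and $m-s$, with $0<s<m$, plus a bounded sequence of degree less than $m$. Apply the induction hypothesis to these three sequences. The approximations may be multiplied, because \eqref{eq:standard} gives $\|FF'\|_2\le3^{m/2}\|F\|_2\|F'\|_2$ when the degrees sum to at most $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Suppose the theorem fails. For each $i$, choose a counterexample $(p_i,\varphi_i,v_i)$ to the value $M=i$. Write $v_i=h_i(Q_i)$, where $Q_i$ is a vector of $M_0$ polynomials as in the definition of $\FF_k(M_0)$. By the Arzel\`a--Ascoli theorem, $h=\lim h_i$ exists locally uniformly. Fix a small $\xi>0$.

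\emph{Step 1: Passing to finitely many variables.}
By \eqref{eq:standard} and Lemma~\ref{lem:prim}(ii), there are finitely many primitives, forming vectors $P_i=(P_{i,1},\dots,P_{i,L})$ with degrees $d_1,\dots,d_L$, and fixed polynomial maps $a,b$, such that
$$
\lim\|\varphi_i-a(P_i)\|_2\le\xi,\qquad\lim\big\||Q_i-b(P_i')|\big\|_2\le\xi .
$$
Here $P_i'$ consists of the coordinates with $d_j\le k$. Primitives of a given degree form a linear space, so we may take the chosen primitives to be orthonormal. Lemma~\ref{lem:prim}(i) then gives
\begin{equation}\label{eq:gamma}
\lim\big\|\ip{\nabla P_{i,j}}{\nabla P_{i,l}}-d_j\mathbf 1_{\{j=l\}}\big\|_2=0 .
\end{equation}

The laws of $(\varphi_i,v_i,P_i)$ under $\mu$ are tight. Let $(\Phi,V,G)$ have their limiting law, and split $G=(G',G'')$ according to whether $d_j\le k$ or $d_j>k$. Put $\Psi(G)=\E[\Phi\mid G]$. Second moments are lower semicontinuous under weak convergence, and conditional expectation is an orthogonal projection. Hence
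\begin{equation}\label{eq:approx}
\E(\Phi-\Psi(G))^2\le\xi^2,\qquad\E\big(V-h(b(G'))\big)^2\le\xi^2 .
\end{equation}

\emph{Step 2: The limit is Gaussian.}
The polynomial $P_{i,j}$ is an eigenfunction of $x\cdot\nabla-\Delta$ with eigenvalue $d_j$. For a bounded Lipschitz $\varphi$ and $w\in C_c^\infty(\R^L)$, integration by parts therefore gives
\begin{multline}\label{eq:parts}
\int w(P_i)\ip{\nabla\varphi}{\nabla P_{i,j}}\,d\mu\\
=\int\varphi\Big[d_jP_{i,j}\,w(P_i)-\sum_l\partial_lw(P_i)\ip{\nabla P_{i,l}}{\nabla P_{i,j}}\Big]d\mu .
\end{multline}
Take $\varphi=1$ and use \eqref{eq:gamma}. We get $\E[G_jw(G)-\partial_jw(G)]=0$ for all $j$ and $w$. Thus the law of $G$, multiplied by $e^{|z|^2/2}$, has zero distributional gradient. So $G$ is standard Gaussian in $\R^L$.

\emph{Step 3: The Lipschitz constraint in the limit.}
For $w=(w_1,\dots,w_L)\in C_c^\infty(\R^L;\R^L)$, consider the vector field
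$$
J_i=\sum_jd_j^{-1/2}\,w_j(P_i)\,\nabla P_{i,j}.
$$
By \eqref{eq:gamma}, $|J_i|^2-|w(P_i)|^2$ tends to zero in $L^1$. Hence $\lim\int|J_i|\,d\mu=\E|w(G)|$. Since $|\nabla\varphi_i|\le1$, we have $\int\ip{\nabla\varphi_i}{J_i}\,d\mu\le\int|J_i|\,d\mu$. Apply \eqref{eq:parts} to the left side and pass to the limit:
$$
\E\Big[\Psi(G)\sum_j\sqrt{d_j}\,\big(G_jw_j(G)-\partial_jw_j(G)\big)\Big]\le\E|w(G)| .
$$
Let $W$ be $w$ times the Gaussian density. The inequality becomes
$$
-\int\Psi\sum_j\sqrt{d_j}\,\partial_jW_j\,dz\le\int|W|\,dz
\qquad\text{for all }W\in C_c^\infty(\R^L;\R^L).
$$
By the duality of $L^1$ and $L^\infty$, the function $\Psi$ has a Lipschitz version with
\begin{equation}\label{eq:weighted}
\sum_jd_j\,(\partial_j\Psi)^2\le1\quad\text{almost everywhere}.
\end{equation}

\emph{Step 4: Conclusion.}
Put $\bar\Psi(z')=\E\Psi(z',G'')$. This function is $1$-Lipschitz and bounded by $R$, and $\bar\Psi(G')=\E[\Phi\mid G']$. By \eqref{eq:weighted}, each function $\Psi(z',\cdot)$ is $(k+1)^{-1/2}$-Lipschitz. Apply Lemma~\ref{lem:convex} conditionally on $G'$. Then use \eqref{eq:approx} and the fact that $\Theta$ is Lipschitz on bounded intervals. We obtain
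$$
\E\Theta\big(\sqrt{k+1}\,(\Phi-\bar\Psi(G'))\big)\le\E\Theta(Z)+C_{\Theta,k,R}\,\xi .
$$
Also, $\Phi-\bar\Psi(G')$ is orthogonal to every function of $G'$, so \eqref{eq:approx} gives
$$
\big|\E[(\Phi-\bar\Psi(G'))V]\big|\le2R\xi .
$$
We may assume that $\xi$ was chosen to make both errors smaller than $\tau$.

Put $\psi_i=\bar\Psi(P_i')/R$. By weak convergence, both conclusions of the theorem hold for $(\varphi_i,v_i,\psi_i)$ on a set of indices in the ultrafilter. On another such set, $\|P_{i,j}\|_2\le2$ for all $j$ and $i\ge L+2$, so that $\psi_i\in\FF_k(i)$. These sets intersect, which contradicts the choice of the counterexamples.
\end{proof}

\subsection{Accuracy}

The classes $\FF_k(M)$ are symmetric and increase with $M$. If $\psi_1,\dots,\psi_t\in\FF_k(M)$ and $g:[-1,1]^t\to[-1,1]$ is $L$-Lipschitz, then $g(\psi_1,\dots,\psi_t)\in\FF_k(M')$ for some $M'$ depending only on $t,L,M$. To see this, list all the polynomials involved and rescale them.

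\begin{lemma}\label{lem:net}
For $\xi>0$, the class $\FF_k(M)$ contains a $\xi$-net in $L^2(\mu)$ with at most $\exp(C_{k,M,\xi}\,p^k)$ elements.
\end{lemma}

\begin{proof}
Each $Q_j$ lies in a ball of radius $M$ in a space of dimension at most $(2p)^k$. Cover this ball by the volume argument. Since $h$ is $1$-Lipschitz, a small change in the $Q_j$ causes a small change in $h(Q)$. Next, $\mu\{|Q|>B\}\le M^3/B^2$. So it suffices to approximate $h$ uniformly on a ball in $\R^M$ whose radius depends only on $M$ and $\xi$. This takes a bounded number of functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
It suffices to prove the bound with $12\tau$ in place of $\tau$.

\emph{Step 1: Parameters.}
Choose $R\ge1$ such that $9(D+1)/R+4e^{-R^2/4}\le\tau$. Put
$$
\Lambda=e^{R^2/4},\qquad\alpha=\tau/R,\qquad T=\lceil2D/\alpha^2\rceil .
$$
Note that $g_t\le e^{2\alpha T}$. We choose $M_1\le\dots\le M_T$ recursively. Once $M_1,\dots,M_{t-1}$ are fixed, the functions
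$$
v_t=e^{-2\alpha T}g_t\qquad\text{and}\qquad u_t=(1-\Lambda/g_t)_+
$$
are uniformly Lipschitz functions of $\psi_1,\dots,\psi_{t-1}$ with values in $[0,1]$. They therefore lie in $\FF_k(M_t')$ for some $M_t'\ge M_{t-1}$ that depends neither on $p$ nor on the data. Let $M_t\ge M_t'$ be given by Theorem~\ref{thm:conc}, applied with $M_t'$ in place of $M_0$, with error $\tau e^{-2\alpha T}$, and with $\Theta$ from Lemma~\ref{lem:dual}.

Let $\NN_t$ be the $\xi$-net of $\FF_k(M_t)$ from Lemma~\ref{lem:net}. If $\psi,\psi'$ take values in $[-1,1]$ and $\|\psi-\psi'\|_2\le\xi$, then \eqref{eq:DV} gives, for every $\lambda>0$,
$$
\int|\psi-\psi'|\,d(\nu+\nu_t)\le\frac{D+e^{2\lambda}\xi}\lambda+e^{2\alpha T}\xi .
$$
Choose $\lambda$ and then $\xi$ so that the right side is at most $\alpha$.

\emph{Step 2: The tests are fitted.}
Put
$$
\Delta_t=\sup_{\psi\in\FF_k(M_t)}\Big|\int\psi\,d(\nu-\nu_t)\Big| .
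$$
By Hoeffding's lemma,
\begin{align*}
\KL(\nu\|\nu_t)-\KL(\nu\|\nu_{t+1})
&=\alpha\int\psi_t\,d\nu-\log\int e^{\alpha\psi_t}d\nu_t\\
&\ge\alpha\int\psi_t\,d(\nu-\nu_t)-\frac{\alpha^2}2 .
\end{align*}
Summing over $t$ gives $\frac1T\sum_t\int\psi_t\,d(\nu-\nu_t)\le\alpha$.

The nets are fixed in advance. So the expected maximal difference between the empirical and population means over $\NN_t$ is at most $\sqrt{2\log(2|\NN_t|)/n}$. By the Gibbs variational formula, the selected function maximizes the empirical discrepancy up to an expected loss of $4T\log|\NN_t|/(\e n)$. If $\e n\ge Cp^k$ with $C$ large, both quantities are at most $\alpha/3$. Including the error of the net, we get $\E\Delta_t\le\E\int\psi_t\,d(\nu-\nu_t)+2\alpha$. Therefore
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\E\Delta_t\le3\alpha .
\end{equation}

\emph{Step 3: Bounded Lipschitz functions.}
Let $\varphi$ be $1$-Lipschitz with $\int\varphi\,d\mu=0$, and let $\varphi_R$ be its truncation to $[-R,R]$. Apply Theorem~\ref{thm:conc} to $\varphi_R$ and $v_t$, obtaining $\psi\in\FF_k(M_t)$. By Lemma~\ref{lem:dual},
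\begin{align}
\int\varphi_R\,d(\nu-\nu_t)
&=\int(\varphi_R-R\psi)\,d\nu+R\int\psi\,d(\nu-\nu_t)-\int(\varphi_R-R\psi)g_t\,d\mu\notag\\
&\le\frac r{\sqrt{k+1}}+R\Delta_t+2\tau.\label{eq:bounded}
\end{align}

\emph{Step 4: Tails.}
Let $A=\{g_t>\Lambda\}$, so that $\mu(A)\le1/\Lambda$. Applying \eqref{eq:DV} to $y=(\log\Lambda)\mathbf 1_A$ gives $\nu(A)\le4(D+1)/R^2$. Since $\theta_t=\int u_t\,d\nu_t$ and $u_t\le\mathbf 1_A$, we have $\theta_t\le\Delta_t+\nu(A)$. Hence
\begin{equation}\label{eq:cap}
\int\varphi_R\,d(\nu_t-\nu_t')\le2R\theta_t\le2R\Delta_t+\frac{8(D+1)}R .
\end{equation}

Lemma~\ref{lem:convex} gives $\int e^{\varphi^2/4}d\mu\le\sqrt2$, so $\int\varphi^2d\nu\le4(D+1)$ by \eqref{eq:DV}. Also $|\varphi-\varphi_R|\le\varphi^2/(4R)$. The density of $\nu_t'$ is at most $2\Lambda$, and Gaussian concentration gives $\|\varphi-\varphi_R\|_1\le2e^{-R^2/2}$. Therefore
\begin{equation}\label{eq:tails}
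\int|\varphi-\varphi_R|\,d(\nu+\nu_t')\le\frac{D+1}R+4e^{-R^2/4}.
\end{equation}

Add \eqref{eq:bounded}, \eqref{eq:cap} and \eqref{eq:tails}, and take the supremum over $\varphi$:
$$
W_1(\nu_t',\nu)\le\frac r{\sqrt{k+1}}+3\tau+3R\Delta_t .
$$
Convexity of $W_1$ and \eqref{eq:regret} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Fix a version of the conditional law of $z\sim\mu$ given $\Gamma(z)$. Replace each record $x_i$, independently, by a draw from this law given $\Gamma(z)=x_i$. Run Algorithm~\ref{alg} on the new records, and push its output forward by $\Gamma$. Randomizing records separately preserves privacy. If $\nu$ has density $f$ with respect to $\Gamma_\#\mu$, the new records have law $(f\circ\Gamma)\mu$. This law satisfies the same divergence bound, and its image is $\nu$. Finally, $\Gamma$ expands $W_1$ by a factor of at most $L$.
\end{proof}

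\subsection{Optimality}\label{s:low}

We hide the extremal density $h_*$ along a random polynomial of degree $d$. Fix $d\ge1$ and a small $\tau>0$. In this subsection and the next, constants may depend on $\PP,d,\tau$.

Choose a Lipschitz probability density $h$ with respect to the law of $Z$, and a smooth, odd, compactly supported, $1$-Lipschitz function $u$, with the following properties. The function $h$ is bounded above and away from zero, it satisfies the constraint of $\PP_1$ strictly, and $\E u(Z)h(Z)\ge r-\tau$. To obtain $h$, mix $h_*$ with a small multiple of $1$, make it constant on each side of a long interval, and normalize. Then take $u(z)=z$ on a sufficiently long interval.

Put $q=\lfloor p/d\rfloor$, and let $x^1,\dots,x^d\in\R^q$ be disjoint blocks of coordinates of $x$. For a tensor $\sigma\in(\R^q)^{\otimes d}$ with independent standard normal entries, define
$$
P_\sigma(x)=q^{-d/2}\ip\sigma{x^1\otimes\dots\otimes x^d},\qquad
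\nu_\sigma=\frac{h(P_\sigma)}{\int h(P_\sigma)\,d\mu}\,\mu .
$$
Take smooth cutoffs $\chi,\eta$ with values in $[0,1]$. Let $\chi$ be supported in $[1/2,2]$ and equal to $1$ near $1$. Let $\eta=1$ on $[0,\sqrt d+\tau/2]$ and $\eta=0$ beyond $\sqrt d+\tau$. Our test function is
$$
\varphi_\sigma(x)=u(P_\sigma(x))\;\eta(|\nabla P_\sigma(x)|)\prod_{j=1}^d\chi\big(|x^j|/\sqrt q\big).
$$

\begin{lemma}\label{lem:good}
With probability $1-o(1)$ as $p\to\infty$, the tensor $\sigma$ is \emph{good}, meaning that $\nu_\sigma\in\PP$, that $\varphi_\sigma$ is $(\sqrt d+2\tau)$-Lipschitz, and that $\int\varphi_\sigma\,d\nu_\sigma\ge r-2\tau$.
\end{lemma}

\begin{proof}
Let $x,\tilde x\sim\mu$ be independent. Given these points, the pair $(P_\sigma(x),P_\sigma(\tilde x))$ is centered Gaussian. Its covariance matrix tends to the identity in probability. Computing two moments, we find that $\int a(P_\sigma)\,d\mu\to\E a(Z)$ in probability for every bounded continuous $a$. Apply this to $h$, $h^2$, $h\log h$ and $uh$.

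Given $x$, the gradient of $P_\sigma$ in block $j$ is centered Gaussian with covariance $q^{-1}\prod_{l\ne j}(|x^l|^2/q)$ times the identity. Thus $|\nabla P_\sigma(x)|^2\to d$ in probability, and all the cutoffs equal $1$ with probability $1-o(1)$ over $(\sigma,x)$. This proves the first and third properties.

A net argument on $d$ unit spheres shows that, with probability $1-o(1)$, we have $|\ip\sigma{e^1\otimes\dots\otimes e^d}|\le C\sqrt q$ for all unit vectors $e^j$. On this event, the Hessian of $P_\sigma$ has operator norm at most $Cq^{-1/2}$ wherever all $|x^j|\le2\sqrt q$. The derivatives of the cutoffs therefore contribute $O(q^{-1/2})$ to $|\nabla\varphi_\sigma|$. The remaining term is at most $\sqrt d+\tau$.
\end{proof}

At a single point $y$, the value $\varphi_\sigma(y)$ can fluctuate by a constant. The next lemma shows that its average over a bounded displacement of $\mu$ is far more concentrated.

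\begin{lemma}\label{lem:bessel}
Fix $B>0$ and any random pair $(x,y)$ with $x\sim\mu$. The function
$$
F(\sigma)=\E_{x,y}\big[\varphi_\sigma(y)\mathbf 1_{\{|y-x|\le B\}}\big]
$$
is odd and $C_Bq^{-d/2}$-Lipschitz. The constant does not depend on the law of the pair.
\end{lemma}

\begin{proof}
Oddness follows from that of $u$. The gradient of $P_\sigma(y)$ with respect to $\sigma$ is $q^{-d/2}y^1\otimes\dots\otimes y^d$. The gradient of $|\nabla P_\sigma(y)|$ is a sum of $d$ such tensors, in each of which one factor is replaced by a vector of norm at most one. Write $y^j=x^j+(y^j-x^j)$ and expand. Up to the order of factors, $q^{d/2}\nabla F$ becomes a sum of at most $(d+1)2^d$ terms
$$
\E\big[x^S\otimes W\big],\qquad x^S=\bigotimes_{j\in S}x^j,\quad S\subseteq\{1,\dots,d\},
$$
where $W$ is a random tensor with $|W|\le C_B$. The entries of $x^S$ are orthonormal random variables. Bessel's inequality, applied to each entry of $W$, gives $|\E[x^S\otimes W]|^2\le\E|W|^2$.
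\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $d=k+1$. Draw $\sigma$, and run the generator on a sample from $\nu_\sigma$. The mutual information $I$ between $\sigma$ and $\hat\nu$ is at most $n\,\E\KL(\nu_\sigma\|\mu)\le Cn$. For a private generator we also have $I\le\e n$, because its output laws on any two inputs have density ratio at most $e^{\e n}$.

We may assume that $\hat\nu$ has a finite first moment. Choose, measurably in $\hat\nu$, an optimal coupling $(x,y)$ of $\mu$ and $\hat\nu$ \cite[Corollary 5.22]{Vil}. Let $F_{\hat\nu}$ be the function in Lemma~\ref{lem:bessel} for $B=\max(1,r)\sup|u|/\tau$. For fixed $\hat\nu$ and an independent Gaussian tensor $\tilde\sigma$, Lemma~\ref{lem:convex} gives
$$
\E e^{\lambda F_{\hat\nu}(\tilde\sigma)}\le\exp(C\lambda^2q^{-d}).
$$
Apply \eqref{eq:DV} to the joint law of $(\sigma,\hat\nu)$ and the product of its marginals, and optimize in $\lambda$. This yields $\E F_{\hat\nu}(\sigma)\le C\sqrt{I/q^d}$.

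Now let $\sigma$ be good, and write $w=W_1(\hat\nu,\nu_\sigma)$. By Lemma~\ref{lem:dual}, $W_1(\mu,\hat\nu)\le w+r$. Markov's inequality for $|y-x|$ then gives
$$
\int\varphi_\sigma\,d\hat\nu\le F_{\hat\nu}(\sigma)+\tau w+\tau .
$$
Combining this with Lemma~\ref{lem:good}, we get $(\sqrt d+3\tau)\,w\ge r-3\tau-F_{\hat\nu}(\sigma)$. Integrate over good $\sigma$. Since $F_{\hat\nu}$ is uniformly bounded,
$$
\sup_{\nu\in\PP}\E W_1(\hat\nu,\nu)\ge\frac{r-3\tau-C\sqrt{I/q^d}-o(1)}{\sqrt d+3\tau}.
$$
The theorem follows by choosing $\tau$ small, then $c$ small and $p_0$ large.
\end{proof}

\subsection{Bias of a single record}

We prove Theorem~\ref{thm:single}. Use the same construction with $d=2(k+1)$. By Lemma~\ref{lem:good}, it suffices to show that $\E\varphi_\sigma(Y)\to0$, where the expectation includes $\sigma$.

Let $\E_0$ denote expectation in the experiment where $X\sim\mu^{\otimes n}$ and $\sigma$ is independent of $(X,Y)$. Let $L_\sigma$ be the density of $\nu_\sigma^{\otimes n}$ with respect to $\mu^{\otimes n}$. Then $\E\varphi_\sigma(Y)=\E_0[\varphi_\sigma(Y)L_\sigma(X)]$.

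Put $e^j=Y^j/|Y^j|$, with a fixed unit vector if $Y^j=0$. Let $e=e^1\otimes\dots\otimes e^d$, and consider the reflection $\sigma'=\sigma-2\ip\sigma ee$. For fixed $(X,Y)$ it preserves the Gaussian law. It changes the sign of $P_\sigma(Y)$. In each block $j$, it reflects $\nabla P_\sigma(Y)$ along $e^j$, which preserves the norm. Hence $\varphi_{\sigma'}(Y)=-\varphi_\sigma(Y)$, and
\begin{equation}\label{eq:reflect}
2\E\varphi_\sigma(Y)=\E_0\big[\varphi_\sigma(Y)\,(L_\sigma(X)-L_{\sigma'}(X))\big].
\end{equation}

If $\varphi_\sigma(Y)\ne0$, the supports of $u$ and $\chi$ force $|\ip\sigma e|\le C$. Then $|P_\sigma(x)-P_{\sigma'}(x)|\le Cq^{-d/2}\prod_j|\ip{x^j}{e^j}|$ for every $x$. Since $h$ is Lipschitz and bounded away from zero,
$$
|\log L_\sigma(X)-\log L_{\sigma'}(X)|\le\sum_{i=1}^nS_i,\qquad
S_i=Cq^{-d/2}\Big(1+\prod_j|\ip{x_i^j}{e^j}|\Big).
$$
The term $1$ accounts for the normalizing constants. It follows that $|L_\sigma-L_{\sigma'}|\le(L_\sigma+L_{\sigma'})\sum_i\min(1,S_i)$. The $S_i$ depend only on $(X,Y)$, so \eqref{eq:reflect} and reflection invariance give
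$$
|\E\varphi_\sigma(Y)|\le C\sum_{i=1}^n\E\min(1,S_i).
$$

Let $\tilde S_i$ be computed from the same $x_i$, but from the output of the mechanism when its $i$-th input is replaced by an independent copy. Privacy gives $\E\min(1,S_i)\le e^\e\E\tilde S_i+\delta$. Given $\sigma$, the new output is independent of $x_i$, and the density of $x_i$ with respect to $\mu$ is bounded by a constant. Hence $\E\tilde S_i\le Cq^{-d/2}$. We conclude that $|\E\varphi_\sigma(Y)|\le Cn(q^{-(k+1)}+\delta)\to0$. Theorem~\ref{thm:single} follows, since $\tau$ was arbitrary.

\subsection{Efficient algorithms}

The next two lemmas determine, up to constants, how well moments control Lipschitz statistics.

\begin{lemma}\label{lem:moments}
Let $K\ge2$ and $d\ge1$. If $f,g$ are probability densities with respect to $\mu$ and $\|f\|_2^2,\|g\|_2^2\le K$, then
$$
W_1(f\mu,g\mu)\le\|\Pi_d(f-g)\|_2+\frac{C\log K}{\sqrt d}.
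$$
\end{lemma}

\begin{proof}
Let $U_t$ be the Ornstein--Uhlenbeck semigroup, and put $J(s)=\int|\nabla U_sf|^2/U_sf\,d\mu$. By de Bruijn's identity, $\int_0^\infty J(s)\,ds=\KL(f\mu\|\mu)\le\log K$. For a centered $1$-Lipschitz $\varphi$,
$$
\Big|\int\varphi\,(f-U_tf)\,d\mu\Big|
=\Big|\int_0^t\!\!\int\ip{\nabla\varphi}{\nabla U_sf}\,d\mu\,ds\Big|
\le\int_0^t\!\sqrt{J(s)}\,ds\le\sqrt{t\log K}.
$$
The same holds for $g$. The operator $U_t$ multiplies the $j$-th chaos by $e^{-jt}$, so \eqref{eq:standard} gives
$$
\int\varphi\,U_t(f-g)\,d\mu\le\|\Pi_d(f-g)\|_2+2e^{-td}\sqrt{K/d}.
$$
Take $t=\log K/(2d)$.
\end{proof}

\begin{lemma}\label{lem:hard}
For integers $1\le m\le d$, there is a probability density $f$ with respect to the Gaussian measure $\mu$ on $\R^m$ such that $f\le2^m$, $\Pi_df=1$ and $W_1(f\mu,\mu)\ge cm/\sqrt d$. Here $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound, there are an absolute constant $c_1\in(0,1)$ and a set $\mathcal C\subseteq\{-1,1\}^m$, with $|\mathcal C|\le2^{m/100}$, such that any $\lfloor c_1m\rfloor$ coordinates of a random element of $\mathcal C$ are independent uniform signs. One takes the dual of a linear code of distance greater than $c_1m$; if $c_1m<1$, a single point suffices. Put
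$$
b=\lceil d/(c_1m)\rceil,\qquad\omega=4\sqrt b,\qquad v(z)=\sin\omega z .
$$

The $j$-th chaos component of $e^{i\omega z}$ has squared norm $e^{-\omega^2}\omega^{2j}/j!$. The Poisson tail bound therefore gives $\|\Pi_bv\|_2\le e^{-6b}$. Let $Q$ be a polynomial of degree at most $b$ with $\|v-Q\|_1\le1$. By \eqref{eq:standard} and H\"older's inequality, $\|Q\|_2\le3^b\|Q\|_1\le2\cdot3^b$. Hence
$$
\|v-Q\|_1\ge\E\big[v(Z)(v(Z)-Q(Z))\big]\ge0.49-2\cdot3^be^{-6b}\ge\tfrac14 .
$$
By the Hahn--Banach theorem, there is $s:\R\to[-1,1]$ with $\Pi_bs=0$ and $\E s(Z)v(Z)\ge1/4$. Define
$$
f(x)=\frac1{|\mathcal C|}\sum_{a\in\mathcal C}\prod_{j=1}^m\big(1+a_js(x_j)\big).
$$
This is a probability density bounded by $2^m$. Each nonconstant term that survives the averaging contains more than $c_1m$ factors $s(x_j)$. Such a term is orthogonal to all polynomials of degree at most $d$, so $\Pi_df=1$.

The function $\max_{a\in\mathcal C}\sum_ja_jv(x_j)$ is $\omega\sqrt m$-Lipschitz. Its mean under $f\mu$ is at least $m/4$. Its mean under $\mu$ is at most $\sqrt{2m\log|\mathcal C|}\le m/8$. Thus $W_1(f\mu,\mu)\ge\sqrt{m/b}/32$, and $b\le2d/(c_1m)$.
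\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}(a)]
If $k=1$ or $k\le\log K$, output $\mu$; its error is at most $\sqrt{2\log K}\le C\rho$. Otherwise put $d=\lfloor2k/3\rfloor\ge k/2$ and $T=\lceil36K^2d\rceil$. Let $H(x)\in\R^N$ list the orthonormal Hermite polynomials of degree at most $d$. Then $N^{3/2}\le(2p)^k$. We identify a polynomial with its coefficient vector, so that $\Pi_df=\int H\,d\nu$.

\emph{Add noise.} Project each $H(x_i)$ onto the Euclidean ball of radius $B\sqrt N$, and average. The average has $\ell^1$ sensitivity at most $2BN/n$. Add independent Laplace noise of scale $2BN/(\e n)$ to each coordinate, and call the result $\hat a$. This is $\e$-differentially private \cite{DR}, and the data are not used again.

We have $\mu\{|H|>B\sqrt N\}\le B^{-2}$. Testing against a unit vector and using H\"older's inequality and \eqref{eq:standard}, we see that the bias of $\hat a$ has norm at most $\sqrt K\,3^{d/2}B^{-1/2}$. Therefore
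$$
\E|\hat a-\Pi_df|^2\le\frac{3^dK}B+\frac{B^2N}n+\frac{8B^2N^3}{(\e n)^2}.
$$

\emph{Fit a density.} Start with $g_1=0$. In round $t\le T$, draw fresh points $z_1,\dots,z_m\sim\mu$ and put $b_t=\frac1m\sum_ig_t(z_i)H(z_i)$. Let $g_{t+1}$ be the pointwise truncation of $g_t+\hat a-b_t$ to $[0,\Lambda]$. Output the measure whose density is proportional to $\bar g=\frac1T\sum_{t\le T}g_t$, or $\mu$ if $\bar g=0$.

For the analysis put $f'=\min(f,\Lambda)$. By \eqref{eq:standard} and duality,
$$
\|\Pi_d(f-f')\|_2\le3^{d/2}\|f-f'\|_{4/3}\le3^{d/2}K^{3/4}\Lambda^{-1/2}.
$$
Also $\E|b_t-\Pi_dg_t|^2\le\Lambda^2N/m$. Put $e_t=\hat a-b_t-\Pi_d(f'-g_t)$. Choose $B$ and $\Lambda$, and then $m/N$ and $C_{k,K}$, as large constants depending only on $k,K$. We can thus ensure that $\|\Pi_d(f-f')\|_2^2\le1/T$ and $\E|e_t|^2\le1/(10T)$. With probability at least $0.9$, we then have $\sum_t|e_t|^2\le1$. Assume that this event holds.

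Truncation does not increase the distance to $f'$. By Pythagoras' theorem,
$$
\|g_{t+1}-f'\|_2^2\le\|g_t-f'\|_2^2-\|\Pi_d(g_t-f')\|_2^2+|e_t|^2 .
$$
Summing and using convexity gives $\|\bar g-f'\|_2^2\le2K$ and $\|\Pi_d(\bar g-f')\|_2^2\le2K/T$. Hence
$$
\|\bar g\|_2\le3\sqrt K,\qquad
\Big|\int\bar g\,d\mu-1\Big|\le\|\Pi_d(\bar g-f)\|_2\le\frac1{2\sqrt{Kd}}.
$$
The normalized density $g$ therefore satisfies $\|g\|_2^2\le36K$ and $\|g-\bar g\|_2\le3/\sqrt d$. Lemma~\ref{lem:moments} gives $W_1(g\mu,\nu)\le C\log K/\sqrt d\le C'\rho$.

Each $g_t$ can be evaluated in polynomial time from the stored coefficients. Rejection sampling from $\mu$ produces a sample of $g\mu$ in at most $2\Lambda$ trials on average. Finally, $N$ statistical queries of tolerance $p^{-k}$ determine the mean of the projected vector within $BNp^{-k}=o(1)$. Their answers can be used in place of $\hat a$.
\end{proof}

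\begin{proof}[Proof of Theorem~\ref{thm:eff}(b)]
Take $f$ from Lemma~\ref{lem:hard}, with $m=\lfloor\log_2K\rfloor$ and $d=8k+m$. For an $m\times p$ matrix $V$ with orthonormal rows, put $g_V(x)=f(Vx)-1$ and $\nu_V=(1+g_V)\mu$. Then $\nu_V\in\PP$, and $W_1(\nu_V,\mu)\ge c'\rho$ for an absolute constant $c'>0$.

By concentration on the sphere and a union bound, for large $p$ there is a family $\mathcal V$ of at least $\exp(c_m\sqrt p)$ such matrices with $\|VW^{\mathsf T}\|\le p^{-1/4}$ for all distinct $V,W\in\mathcal V$. Write $f-1=\sum_{j>d}I_j(A_j)$ and $t=p^{-k}$. For distinct $V,W$ and large $p$,
$$
\Big|\int g_Vg_W\,d\mu\Big|=\Big|\sum_{j>d}j!\,\ip{A_j}{(VW^{\mathsf T})^{\otimes j}A_j}\Big|
\le Kp^{-(d+1)/4}\le\frac{t^2}2 .
$$
Suppose a query $\psi$ satisfies $|\int\psi g_V\,d\mu|>t$ for $J$ matrices $V\in\mathcal V$. With suitable signs, the Cauchy--Schwarz inequality gives
$$
J^2t^2\le\Big\|\sum\pm g_V\Big\|_2^2\le JK+J^2t^2/2,
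$$
so $J\le2K/t^2$.

Answer every query with its mean under $\mu$. For each outcome of the algorithm's randomness, all of these answers are valid for all but an $o(1)$ fraction of the populations $\nu_V$. Hence there is a $V$ for which they are all valid with probability $1-o(1)$. For this population, use an oracle that gives the Gaussian answer whenever it is valid. If the algorithm had the stated guarantee, then with positive probability the same output would be within $c\rho$ of both $\mu$ and $\nu_V$. This is impossible for $c<c'/2$.
\end{proof}

\section{Open problems}

Our proof of Theorem~\ref{thm:conc} gives no bound on $M$. A quantitative version would show how large the dimension must be for the staircase to appear, and could allow $k$ and $D$ to grow with $p$.

Our exact constants are specific to the Gaussian model. What replaces them on the Boolean cube with the Hamming distance? It would also be interesting to close the factor of $\sqrt2$ in Theorem~\ref{thm:single}.

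Finally, Theorem~\ref{thm:eff}(b) applies only to statistical query algorithms. We do not know whether the same gap can be proved for all polynomial-time algorithms under a standard hardness assumption.

\begin{thebibliography}{99}
\small
\bibitem{AW} R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. arXiv:1304.1826.
\bibitem{AFKS} N.~Alon, E.~Fischer, M.~Krivelevich and M.~Szegedy. Efficient testing of large graphs. \emph{Combinatorica} 20, 2000.
\bibitem{BK} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem{BSV} M.~Boedihardjo, T.~Strohmer and R.~Vershynin. Privacy of synthetic data: a statistical framework. arXiv:2109.01748.
\bibitem{BSVwalks} M.~Boedihardjo, T.~Strohmer and R.~Vershynin. Private measures, random walks, and synthetic data. \emph{Probab. Theory Related Fields} 189, 2024.
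\bibitem{BL} N.~Bojkovic and P.-L.~Loh. Differentially private synthetic data with private density estimation. arXiv:2405.04554.
\bibitem{DS} A.~De and R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
\bibitem{DKPZ} I.~Diakonikolas, D.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DHZ} R.~Ding, Y.~He and Y.~Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9, 2014.
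\bibitem{ESS} D.~Erman, S.~Sam and A.~Snowden. Big polynomial rings and Stillman's conjecture. \emph{Invent. Math.} 218, 2019.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis of online and differentially private learning. \emph{NeurIPS}, 2020.
\bibitem{HLM} M.~Hardt, K.~Ligett and F.~McSherry. A simple and practical algorithm for differentially private data release. \emph{NeurIPS}, 2012.
\bibitem{HR} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{HSVZ} Y.~He, T.~Strohmer, R.~Vershynin and Y.~Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. arXiv:2305.17148.
\bibitem{HVZ} Y.~He, R.~Vershynin and Y.~Zhu. Algorithmically effective differentially private synthetic data. arXiv:2302.05552.
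\bibitem{HMP} R.~Herry, D.~Malicet and G.~Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
\bibitem{Jones} C.~Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
\bibitem{Kane} D.~Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{NP} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem{NO} D.~Nualart and S.~Ortiz-Latorre. Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118, 2008.
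\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{RSSS} S.~Raskhodnikova, S.~Sivakumar, A.~Smith and M.~Swanberg. Differentially private sampling from distributions. \emph{NeurIPS}, 2021.
\bibitem{Tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{XR} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem{ZAYA} R.~Zare Moayedi, A.~R.~Asadi, M.~H.~Yassaee and G.~Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363.
\end{thebibliography}

\end{document}
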